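# A subquadratic max-cut algorithm for graphs on surfaces with small integer weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** On planar graphs, MAX-CUT reduces to one weighted matching problem. The reduction fails on the torus, the surface of a spin glass with periodic boundary conditions. It also fails in the plane when two nodes without a common face are to be separated. The standard Pfaffian algorithms for these cases take at least quadratic time. We present a Monte Carlo algorithm for graphs with $n$ nodes, embedded in a fixed surface, with bounded integer weights and a fixed number of node pairs prescribed to be separated or kept together. It finds an optimum cut in time $O(n^{1.69})$. If the signs of the weights are independent and uniformly random, its expected running time is $O(n^{1.44})$. This includes the $\pm J$ spin glass on the torus. Both exponents rely on fast matrix multiplication.

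## 1 Introduction

The MAX-CUT problem asks for a bipartition of the nodes of a weighted graph that maximizes the weight of the edges between the two sides. With weights of both signs, it is the problem of finding a ground state of an Ising spin glass. This application calls for exact solutions on very large lattices, so the exponent of the running time matters.

The problem is NP-hard in general, but polynomially solvable on planar graphs [1, 2]. Shih, Wu and Kuo [3] solve the planar case in time $O(n^{3/2}\log n)$. Liers and Pardella [4] reach the same bound with a smaller matching graph. Their method also computes an optimum $s$-$t$ cut, provided that $s$ and $t$ share a face.

Planarity and the common face are needed for the same reason. Matching finds a best Eulerian subgraph of the dual graph. On the torus, or for arbitrary $s$ and $t$, this subgraph has to satisfy further parity conditions. Matching then optimizes over several boundary conditions at once [5], or yields bounds and heuristic solutions [6].

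Barahona [7] treated signed toroidal graphs. Galluccio, Loebl and Vondrák [8] gave a pseudo-polynomial algorithm for every fixed orientable surface, which computes the generating function of all cuts from Pfaffians. Geelen and Kapadia [9] use Pfaffians with random entries for parity-constrained joins in general graphs. For integer weights bounded by $W$, the generating function has degree up to $\Theta(Wn)$. Interpolating it costs about $Wn^{1+\omega/2}$ field operations, even with nested dissection [10]. Here $\omega$ is the exponent of matrix multiplication. We know of no earlier subquadratic bound, not even for the toroidal grid with weights $\pm1$.

In this work we consider graphs embedded with Euler genus $g$, with integer weights bounded by $W$ and with $k$ prescribed node pairs. Our algorithm errs with probability at most $1/n$. Up to factors polynomial in $g+k+\log(nW)$, its running time is

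- $2^{g+k}\,W n^{(\omega+1)/2}$ on every input, and
- $2^{g+k}\,W n^{\omega/2+1/4}$ in expectation, if the signs of the weights are independent and uniform.

The second exponent is smaller than the exponent $3/2$ of the planar algorithms in [3, 4].

The main observation is that almost all of the generating function can be discarded. A rounding error in an intermediate matrix acts like an additional edge between two nodes. If a real path with the same parities is cheaper, this edge cannot change the optimum. The precision needed for a part of the graph is therefore governed by its diameter and not by its size. We arrange that parts with large boundaries have small diameter, by adding redundant shortcuts. For random signs, a shortcut for a path of length $D$ is already redundant at a weight of about $\sqrt D$.

Several ingredients are known. Representing subgraphs by Pfaffians is the idea of Valiant's matchgates [11]. Thomas and Middleton [12] apply nested dissection to spin glass Pfaffians in high-precision arithmetic. We use the lazy elimination of Mucha and Sankowski [13], a recursive self-reduction as in [14], and Awerbuch's ball growing [15]. The square root for random signs is the familiar fluctuation bound for interface energies [16, 17], which we need uniformly over all sets of shortcuts.

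The result falls short of a full extension of [4]. It is randomized, and it does not cover real weights. Its worst-case exponent approaches $3/2$ only as $\omega$ approaches $2$. The algorithm has not been implemented.

Section 2 fixes notation. The algorithm is described in Section 3, proved correct in Section 4 and analyzed in Section 5. Section 6 contains two variants.

## 2 Preliminaries

Let $G=(V,E)$ be a connected simple graph with $n\ge3$ nodes, given with a cellular embedding in a surface of Euler genus $g$. The surface need not be orientable. Euler's formula gives $|E|=O(n+g)$. The weights $w(e)$ are integers with $|w(e)|\le W$, where $W\ge1$ is an integer.

We are also given $k$ pairs of nodes, each to be separated or to be kept together. A cut is *feasible* if it meets these conditions. The empty cut is allowed. We assume that a feasible cut exists, which is easily tested. Negating the weights exchanges maximum and minimum, so we look for a feasible cut of minimum weight.

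Put $d=g+k$ and $\Gamma=\mathbb Z_2^d$. The notation $\tilde O$ hides factors polynomial in $d+\log(nW)$. An edge set is *Eulerian* if every node has even degree in it. Symmetric difference is written $\triangle$. We fix $\omega>2$ such that $b\times b$ matrices can be multiplied with $O(b^\omega)$ operations. The value $\omega=2.372$ is admissible [18].

We use the separator theorem for surfaces [19, 20] in the following form.

**(S)** A graph of maximum degree three with $s\ge2$ nodes, embedded with Euler genus at most $g$, can be split in time $\tilde O(s)$ into two parts of at most $2s/3$ nodes that are joined by $O(\sqrt{(g+1)s})$ edges.

**Series.** Let $\mathbb F$ be a finite field of characteristic three. Its size is chosen in Section 4. Let $K$ be the ring of Laurent series in $t$ over the group algebra $\mathbb F[\Gamma]$. An element is written $f=\sum_\gamma f_\gamma[\gamma]$ with $f_\gamma\in\mathbb F((t))$. Its order $\operatorname{ord} f$ is the least exponent of $t$ that occurs, and $\operatorname{ord}0=\infty$.

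The $2^d$ characters $\chi:\Gamma\to\{\pm1\}$ identify $K$ with $\mathbb F((t))^{2^d}$. Hence $\operatorname{ord}f=\min_\chi\operatorname{ord}\chi(f)$, and $f$ is invertible if and only if every $\chi(f)$ is nonzero. With the fast Walsh–Hadamard transform and fast series arithmetic, an operation on $O(L)$ consecutive powers of $t$ takes $\tilde O(2^dL)$ field operations.

**Pfaffians.** Let $A$ be skew-symmetric and let $U$ be a sequence of distinct indices. We write $\operatorname{Pf}A_U$ for the Pfaffian of the corresponding submatrix. It is $1$ for empty $U$ and $0$ for odd $|U|$. If all entries above the diagonal are $1$, then $\operatorname{Pf}A_U=1$ for every increasing $U$ of even length.

We need two standard identities. First,

$$\operatorname{Pf}(A+\Delta)_U=\sum_{U'\subseteq U}\pm\operatorname{Pf}\Delta_{U'}\,\operatorname{Pf}A_{U\setminus U'}. \tag{1}$$

Second, let $i,j\notin U$, and let $\eta$ and $\pi=\xi+\eta A_{ij}$ be invertible. Then

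$$\xi\operatorname{Pf}A_U+\eta\operatorname{Pf}A_{ijU}=\pi\operatorname{Pf}A^*_U,\qquad A^*_{uv}=A_{uv}+\frac{\eta}{\pi}\,(A_{iv}A_{ju}-A_{iu}A_{jv}). \tag{2}$$

This is the Schur complement formula, applied after adding $\xi/\eta$ to the entry $A_{ij}$.

## 3 The Algorithm

**The dual graph.** Choose a spanning tree $T$ of $G$, and a spanning tree of the dual graph that uses no edge of $T$. Exactly $g$ edges lie in neither tree. Let $C_1,\dots,C_g$ be their fundamental cycles with respect to $T$. Together with the face boundaries, they generate the binary cycle space of $G$ [20]. Let $C_{g+1},\dots,C_d$ be the paths in $T$ between the prescribed pairs.

Give each edge $e$ the *label* $\ell(e)\in\Gamma$ whose $i$-th coordinate is $1$ exactly if $e\in C_i$. The label of an edge set is the sum of the labels of its edges. Let $\alpha\in\Gamma$ have its ones at the pairs that are to be separated. An edge set is a cut if and only if it meets every cycle evenly. So the feasible cuts are the Eulerian sets of the dual graph with label $\alpha$.

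Replace each dual node by a path with one node for each incident edge end, in the cyclic order of these ends. The new edges get weight zero and label zero. The resulting graph $H$ is connected and loopless, has $N=2|E|$ nodes of degree at most three, and lies in the same surface. Every Eulerian set of the dual graph extends uniquely to one of $H$, and all Eulerian sets of $H$ arise in this way. We call those with label $\alpha$ *feasible*.

**The decomposition.** We split $V(H)$ recursively in two, down to single nodes. The sets in the resulting binary tree are called *pieces*. A *cluster of scale $D$* is a node set with a rooted spanning tree of depth at most $D$. At first, $V(H)$ is one cluster, whose scale is the least power of two that is at least $N$.

While the scale $D$ is at least $2\sqrt N$, we divide every cluster into clusters of scale $D/2$. To do so, grow a breadth-first ball among the remaining nodes of the cluster, until the next layer would enlarge it by a factor of at most $N^{2/D}$. Remove the ball and repeat. A ball has at most $N$ nodes, so its depth is at most $D/2$. The new clusters become the leaves of a balanced binary tree below the old one. Once $D<2\sqrt N$, each cluster is split recursively by (S).

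The whole tree has height $h=O(\log^2N)$. Every inner piece $X$ is split in the course of dividing some cluster. Let $D_X$ be the scale of that cluster. For $u\in X$, let $P_{X,u}$ be the tree path from $u$ to the root of the cluster. It has at most $D_X$ edges. The scales do not increase from a piece to its children.

**Hubs.** Let $B_X$ be the set of nodes of $X$ that have a neighbor in $H$ outside $X$. It is nonempty unless $X=V(H)$. A *price function* $p$ assigns an integer $p(D)\ge W$ to each scale and is nondecreasing.

For every inner piece $X$ with children $Y$ and $Y'$, add a new node $z_X$, the *hub* of $X$. Join it to each $u\in B_Y\cup B_{Y'}$ by a *spoke* of weight $p(D_X)$ and label $\ell(P_{X,u})$. The enlarged graph is $H^+$. It need not lie in the surface. We compute a minimum-weight Eulerian set of $H^+$ with label $\alpha$.

**States.** A *state* is a connected subgraph of $H^+$, whose edges are called *closed*, together with a marking. Each end of a non-closed edge at one of its nodes is marked *open*, *forced* or *dropped*. The number of forced ends is even.

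Let $U$ be a set of open ends. A *solution for $U$* is a set $F$ of closed edges such that, at every node, the edges of $F$, the ends in $U$ and the forced ends are even in total number. Solutions exist exactly if $|U|$ is even. Let $\mu(U,\gamma)$ be the minimum weight of a solution with label $\gamma$, or $\infty$ if there is none. Put $\mu_0=\min_\gamma\mu(\emptyset,\gamma)$.

For each edge $e$ of $H^+$, choose $x_e\in\mathbb F\setminus\{0\}$ independently and uniformly. Put
$$y_e=x_e\,t^{w(e)}[\ell(e)].$$
For a state we store a scalar $c\in K$ and a skew-symmetric matrix $A$ over $K$, indexed by the open ends. Whenever the algorithm needs $\mu(\emptyset,\gamma)$, it uses $\operatorname{ord}c_\gamma$.

A single node with all its ends open is stored as $c=1$ and the matrix with ones above the diagonal. All other states arise from four operations.

- *Drop* an open end: delete its row and column.
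- *Force* two open ends $i,j$: perform the step below with $(\xi,\eta)=(0,1)$.
- *Close* an edge $e$ with open ends $i,j$: perform the step with $(\xi,\eta)=(1,y_e)$.
- *Join* two disjoint states along an edge with an open end in each: multiply the scalars, take the direct sum of the matrices, and close the edge.

While piece $X$ is being treated, the step uses the precision
$$L=L_X=(d+1)(4h+1)\,p(D_X).$$
It is a rounded form of (2).

(a) Delete all terms with exponent above $L$ from the rows and columns $i$ and $j$.

(b) Put $\pi=\xi+\eta A_{ij}$. For $v\ne i,j$, let $a_v$ be $\eta\pi^{-1}A_{iv}$ without its terms with exponent above $2L$.

(c) The new matrix has the entries $A_{uv}+a_vA_{ju}-a_uA_{jv}$ for $u,v\ne i,j$.

(d) The new scalar is $c\pi$ without its terms with exponent above $\operatorname{ord}(c\pi)+L$.

**The upward pass.** For each piece $X$ we compute a state $\Sigma_X$. Its nodes are those of $X$ and the hubs of the pieces contained in $X$. All edges between these nodes are closed, and all other ends are open.

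For a leaf, this is a single node. For an inner piece, join $z_X$ to $\Sigma_Y$ along one spoke, and join the result to $\Sigma_{Y'}$ along another. Call this the *joined state*. Then close the set $I_X$ of the remaining edges between its nodes.

**The downward pass.** This pass receives a piece $X$, a set $U$ of open ends of $\Sigma_X$ and a label $\gamma$. It returns a minimum-weight solution for $U$ with label $\gamma$. The first call has $X=V(H)$, $U=\emptyset$ and $\gamma=\alpha$. A leaf returns the empty set.

For an inner piece, start from the joined state. Force the ends in $U$, two at a time, and drop the other ends that are open in $\Sigma_X$. Only the ends of $I=I_X$ remain open. We select a set $J\subseteq I$ that minimizes
$$w(J)+\mu(\text{ends of }J,\ \gamma+\ell(J)).$$

- If $I$ is empty, there is nothing to select.
- If $I=\{e\}$, evaluate both choices, by dropping and by forcing the ends of $e$.
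- Otherwise, split $I$ into halves $I_1,I_2$. Close $I_2$ and select $J_1\subseteq I_1$ recursively. Then return to the state before $I_2$ was closed. Force the ends of $J_1$, drop the other ends of $I_1$, and select $J_2\subseteq I_2$ recursively for the label $\gamma+\ell(J_1)$. Put $J=J_1\cup J_2$.

The two joining spokes are bridges of the joined state, so parity now decides whether they are used. This fixes the sets $U_Y,U_{Y'}$ of used ends in the children, and the sum of the labels that the children must supply. Force $U_Y$ in $\Sigma_Y$ to obtain all values $\mu(U_Y,\cdot)$, and do the same for $Y'$. Choose a cheapest pair of labels with the required sum, and recurse in both children. All ties are broken by a fixed rule.

**The two runs.** Let $M$ be the number of spokes. We first run both passes with the prices
$$p_1(D)=\big\lceil 21\,W\sqrt{D\ln M}\,\big\rceil.$$
If this yields a set without spokes, we output its edges in $E$. Otherwise we run the passes again with
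$$p_2(D)=WD+1$$
and output the edges in $E$ of the result.

### 3.1 Example

Consider the $s\times s$ toroidal grid with weights $\pm1$ and no prescribed pairs. Here $d=2$, and the four labels correspond to periodic or antiperiodic boundary conditions in the two directions. The largest matrices have order $\tilde O(s)$. The generating function of the cuts may have $\Theta(s^2)$ terms. The second run keeps only $\tilde O(s)$ terms of each series, and the first run only $\tilde O(\sqrt s)$.

## 4 Correctness of the Algorithm

We first show that the spokes do no harm. For a set $Q$ of spokes, let $P(Q)$ be the symmetric difference of their paths $P_{X,u}$, and let $D(Q)$ be the sum of their scales. Then $|P(Q)|\le D(Q)$. For $P\subseteq E(H)$, put
$$\phi(P)=\min\{w(F\triangle P): F\text{ feasible}\}.$$
The optimum we seek is $\phi(\emptyset)$.

**Lemma 1.** *Let $F^+$ be an Eulerian set of $H^+$ with label $\alpha$, and let $Q$ be its set of spokes. Then*
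$$w(F^+)\ge\phi(P(Q))+w(Q). \tag{3}$$
*Under the prices $p_2$, every such set of minimum weight has $Q=\emptyset$.*

*Proof.* Each hub meets an even number of spokes of $Q$, and their paths end in the same root. So $P(Q)$ and $Q$ have the same nodes of odd degree. They also have the same label. Hence $(F^+\setminus Q)\triangle P(Q)$ is feasible, which gives (3).

Moreover, $\phi(P(Q))\ge\phi(\emptyset)-WD(Q)$. Under $p_2$ we have $w(Q)=WD(Q)+|Q|$, so $w(F^+)\ge\phi(\emptyset)+|Q|$. ∎

Under any prices, an optimum set of $H^+$ without spokes is optimum in $H$. It remains to show that the two passes solve the problem in $H^+$.

Fix a state. The labels of the Eulerian sets of closed edges form a subgroup $\Gamma_0$. For a node $u$, let $\lambda(u)\in\Gamma/\Gamma_0$ be the class of the label of a path of closed edges from $u$ to a fixed node. It does not depend on the path. An edge end inherits $\lambda$ from its node.

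**Lemma 2.** *Consider a state that occurs while $X$ is treated. Let $u,v$ be nodes of it, possibly equal, and let $\beta$ lie in the class $\lambda(u)+\lambda(v)$. Then some set of closed edges has odd degree exactly at $\{u\}\triangle\{v\}$, label $\beta$, and total absolute weight at most $L_X$.*

*Proof.* The hub of an inner piece $Y$ is adjacent in $\Sigma_Y$ to every node of $B_Y$. So after a join, the parent's hub reaches $z_Y$ along two closed edges, and it reaches a leaf child along one. By induction, the state has a spanning tree of depth at most $2h$.

The labels of the fundamental cycles of this tree generate $\Gamma_0$. Thus $\beta$ is attained by the symmetric difference of the tree path from $u$ to $v$ and at most $d$ fundamental cycles. This set has at most $(d+1)(4h+1)$ edges, each of absolute weight at most $p(D_X)$. ∎

Next we define the exact quantities that the algorithm approximates. Each state has an alternating function $Z$ on sequences of open ends. For a single node, $Z(U)=\operatorname{Pf}A_U$. Dropping restricts $Z$. Forcing and closing produce
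$$Z'(U)=\xi Z(U)+\eta Z(ijU). \tag{4}$$
A join first forms the product of the two functions. By induction,
$$Z(U)=\sum_{F\text{ solution for }U}\pm\prod_{e\in F}y_e, \tag{5}$$
with signs that do not depend on the $x_e$. We say that $(c,A)$ *represents* the state if
$$\operatorname{ord}\big(c\operatorname{Pf}A_U-Z(U)\big)_\gamma>\mu(U,\gamma)\qquad\text{for all }U,\gamma. \tag{6}$$
For $\mu(U,\gamma)=\infty$, this means that the difference is zero. In particular, (6) implies $\operatorname{ord}(c\operatorname{Pf}A_U)_\gamma\ge\mu(U,\gamma)$.

An element of $K$ has *type* $\tau\in\Gamma/\Gamma_0$ if all labels occurring in it lie in $\tau$. Types add under multiplication. Inversion and the deletion of terms preserve them. The next lemma says which rounding errors are harmless.

**Lemma 3.** *Let $(c,A)$ represent a state as in Lemma 2. Let $\Delta$ be skew-symmetric, with each $\Delta_{uv}$ of type $\lambda(u)+\lambda(v)$ and order above $L_X$. Let $\varepsilon$ have type $0$ and order above $L_X$. Then $(c(1+\varepsilon),A+\Delta)$ represents the same state.*

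*Proof.* By (1), the change in $c\operatorname{Pf}A_U$ is a sum of terms $\pm f\,c\operatorname{Pf}A_{U\setminus U'}$. Here $f$ is a product of $r\ge1$ factors. These are entries of $\Delta$ that pair up the ends in $U'$, and possibly $\varepsilon$. So $\operatorname{ord}f>rL_X$.

Let $\beta$ be a label that occurs in $f$. Apply Lemma 2 to each factor and take the symmetric difference. This gives a set of closed edges with label $\beta$ and absolute weight at most $rL_X$. Adding it modulo two turns a solution for $U\setminus U'$ into one for $U$. Hence
$$\mu(U,\gamma)\le\mu(U\setminus U',\gamma+\beta)+rL_X.$$
The product $f_\beta\,(c\operatorname{Pf}A_{U\setminus U'})_{\gamma+\beta}$ is zero or has order above the right-hand side. So (6) is preserved. ∎

Call a state *good* if
$$\operatorname{ord}Z(\emptyset)_\gamma=\mu(\emptyset,\gamma)\ \text{ for all }\gamma\qquad\text{and}\qquad\operatorname{ord}\chi(Z(\emptyset))=\mu_0\ \text{ for all }\chi.$$
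If $(c,A)$ represents a good state, then by (6) the same equalities hold for $c$. The algorithm therefore reads the correct values $\mu(\emptyset,\gamma)$. Also, $c$ is invertible and $\operatorname{ord}c^{-1}=-\mu_0$.

By Lemma 2 and (6), $\operatorname{ord}(cA_{uv})\ge\mu_0-L$. The labels of the solutions for $\emptyset$ form one class modulo $\Gamma_0$. Those for $\{u,v\}$ form its translate by $\lambda(u)+\lambda(v)$. By (6), these classes are the types of $c$ and $cA_{uv}$. Consequently,
$$A_{uv}\text{ has type }\lambda(u)+\lambda(v)\text{ and order at least }-L. \tag{7}$$

**Lemma 4.** *Suppose that the states before and after an operation are good, and that the stored pairs represent the states before it. Then the operation is well defined, and its result represents the new state. Every $\chi(\pi)$ has order in $[-2L,2L]$, and the terms added in (c) have exponents in $[-5L,3L]$.*

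*Proof.* Dropping is immediate. For the other operations, (7) and Lemma 3 show that (a) preserves (6). In a join, we apply this to the two states separately. Products and the linear operation (4) also preserve the error bound in (6), because the values $\mu$ combine by the corresponding sums and minima. Thus the function
$$U\mapsto c\,(\xi\operatorname{Pf}A_U+\eta\operatorname{Pf}A_{ijU})$$
approximates $Z'$ in the sense of (6).

Its value at $\emptyset$ is $c\pi$, and the new state is good. So $\pi$ is invertible. In a join, $\pi=1$. Otherwise every $\chi(\pi)$ has order $\mu_0'-\mu_0$, which lies in $[-2L,2L]$ by Lemma 2 and $|w(e)|\le L$. By (2), the pair $(c\pi,A^*)$ represents the new state.

Now take types with respect to the new state. In each case, $\eta\pi^{-1}$ has type $\lambda(i)+\lambda(j)$. So the entry computed in (c) differs from $A^*_{uv}$ by an element of type $\lambda(u)+\lambda(v)$ and order above $2L-L=L$. Step (d) multiplies $c\pi$ by $1+\varepsilon$, where $\varepsilon$ has type $0$ and order above $L$. Lemma 3 shows that the result represents the new state.

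Finally, $\operatorname{ord}(\eta\pi^{-1})\ge-3L$. So $a_v$ has exponents in $[-4L,2L]$, while $A_{ju}$ has exponents in $[-L,L]$ after (a). ∎

We abandon a run if $\pi$ is not invertible, if a bound of Lemma 4 fails, or if the downward pass finds no finite choice.

Consider the *ideal run*, in which every decision uses the true values $\mu$. It does not depend on the $x_e$. It returns an optimum set. Indeed, closing $I_2$ minimizes over all choices within $I_2$, so each selection extends to an optimum solution. Once the used ends and the labels of the children are fixed, the two children are independent.

The ideal run meets $\tilde O(n)$ states. For each of them, goodness says that at most $2^{d+1}$ leading coefficients are nonzero. By (5), these coefficients are nonzero polynomials in the $x_e$, since distinct solutions give distinct monomials. Their degrees are at most $|E(H^+)|=\tilde O(n)$.

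By the Schwartz–Zippel lemma, a field of size $\tilde O(2^dn^4)$ suffices to make all these states good with probability at least $1-n^{-2}$. We fix such a field. Its operations take time $\tilde O(1)$. If all these states are good, then Lemma 4 shows by induction that the actual run follows the ideal one. There are at most two runs, and $2n^{-2}\le1/n$. Together with Lemma 1, this proves the following.

**Theorem 1.** *For every instance as in Section 2, the algorithm returns a minimum-weight feasible cut with probability at least $1-1/n$.*

## 5 Running-Time Analysis

We begin with the work in one piece.

**Lemma 5.** *A given sequence of closing and forcing operations on a state with $b$ open ends can be executed in time $\tilde O(2^dLb^\omega)$.*

*Proof.* An operation needs only the current rows $i$ and $j$, and these are discarded afterwards. Its effect (c) on the other rows is a sum of two outer products. We postpone these updates as in [13].

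Execute the first half of the sequence recursively. Add its updates to the rows needed by the second half, and execute the second half recursively. At the very end, add all updates to the rows that remain.

For halves of length $r$, there are $O(b/r)$ products of an $O(r)\times O(r)$ matrix with an $O(r)\times b$ matrix. Together they take $O(b^2r^{\omega-2})$ ring operations. Summing over the levels, and including the final update, gives $O(b^\omega)$. By Lemma 4, all operands span $O(L)$ powers of $t$, and (b) needs only $O(L)$ terms of $\pi^{-1}$. ∎

For an inner piece $X$ with children $Y,Y'$, put $b_X=|B_Y|+|B_{Y'}|$. Every open end of $\Sigma_Y$ lies at a node of $B_Y$, and such a node has at most $h+3$ ends. So the states at $X$ have $O(hb_X)$ open ends.

The two joins are performed directly. The selection in the downward pass makes two recursive calls of half the size and uses Lemma 5 twice. As $\omega>2$, its top level dominates. Hence a run with prices $p$ takes time
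$$\tilde O\Big(2^d\sum_X p(D_X)\,b_X^\omega\Big). \tag{8}$$
Building $H^+$ takes time $\tilde O(n)$, since only the labels of the paths $P_{X,u}$ are needed.

**Lemma 6.** *For $0\le\theta\le1$, we have $\sum_XD_X^\theta\,b_X^\omega=\tilde O(n^{(\omega+\theta)/2})$.*

*Proof.* Let $E_X$ be the set of edges of $H$ between the children of $X$. We first bound the sum with $|E_X|$ in place of $b_X$.

Consider a scale $D\ge2\sqrt N$. A ball with $s$ nodes has at most $3(N^{2/D}-1)s=O(s\log N/D)$ edges to the remaining nodes of its cluster. So the sets $E_X$ of this scale have $\tilde O(N/D)$ edges in total. They contribute $\tilde O(D^\theta(N/D)^\omega)$, which is $\tilde O(N^{(\omega+\theta)/2})$.

All other pieces have $D_X<2\sqrt N$, and (S) gives $|E_X|=\tilde O(\sqrt{|X|})$. Pieces of equal depth are disjoint, and $\omega>2$. So each depth contributes $\tilde O(N^{(\omega+\theta)/2})$ as well.

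Now, for pieces $X\subseteq X'$, let $e(X',X)$ count the ends of edges of $E_{X'}$ that lie in $X$. Then $b_X\le\sum_{X'\supseteq X}e(X',X)$, and this sum has at most $h$ terms. For fixed $X'$, the numbers $e(X',X)$ over the pieces $X$ of one depth add up to at most $2|E_{X'}|$. Since $D_X\le D_{X'}$,
$$\sum_XD_X^\theta b_X^\omega\le h^{\omega-1}\sum_{X'}D_{X'}^\theta\sum_{X\subseteq X'}e(X',X)^\omega\le(2h)^\omega\sum_{X'}D_{X'}^\theta|E_{X'}|^\omega.$$
As $N=\tilde O(n)$, the claim follows. ∎

By (8) and Lemma 6, the first run takes time $\tilde O(2^dWn^{\omega/2+1/4})$ and the second $\tilde O(2^dWn^{(\omega+1)/2})$.

**Theorem 2.** *Given a graph embedded with Euler genus $g$, integer weights bounded by $W$ and $k$ prescribed pairs, a minimum or maximum feasible cut can be found with error probability at most $1/n$ in time*
$$\tilde O\big(2^{g+k}\,W\,n^{(\omega+1)/2}\big).$$
*For fixed $g$, $k$ and $W$, this is $O(n^{1.69})$.*

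We now fix the graph, the pairs and the absolute values of the weights, and choose the signs independently and uniformly. The decomposition and the paths $P_{X,u}$ do not depend on the signs.

We use McDiarmid's inequality [21]. If a function of $r$ independent variables changes by at most $C$ when one variable changes, then it exceeds its mean by more than $a$ with probability at most $\exp(-2a^2/(rC^2))$.

**Lemma 7.** *With probability at least $1-M^{-2}$ over the signs, no optimum set of $H^+$ under the prices $p_1$ contains a spoke.*

*Proof.* Fix sets of spokes $Q'\subsetneq Q$, and put $P=P(Q\setminus Q')$. Let $\bar w$ arise from $w$ by reversing the signs on $P$, and let $\bar\phi$ be the corresponding function. Every edge set $F$ satisfies $w(F\triangle P)=w(P)+\bar w(F)$. Therefore
$$\phi(P(Q))=w(P)+\bar\phi(P(Q')).$$
Condition on the signs outside $P$. Then $\bar w$ and $w$ have the same distribution, and $w(P)$ has mean zero. So $\phi(P(Q'))-\phi(P(Q))$ has conditional mean zero. It depends on at most $D(Q\setminus Q')$ signs, each of which changes it by at most $4W$. By McDiarmid's inequality,
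$$\phi(P(Q'))-\phi(P(Q))\le6W\sqrt{|Q|\,D(Q\setminus Q')\ln M} \tag{9}$$
fails with probability at most $M^{-4.5|Q|}$.

Every node of $H$ has a spoke, so $M\ge N\ge\max(n,4)$. There are at most $(2M)^q\le M^{2q}$ pairs $Q'\subsetneq Q$ with $|Q|=q$. Thus (9) holds for all pairs simultaneously, except with probability $\sum_{q\ge1}M^{-2.5q}\le M^{-2}$.

Assume that it does, and let $Q$ be nonempty. Let $Q_j$ consist of the spokes of $Q$ with scale at least $2^j$. Then $Q_0=Q$ and $D(Q_j\setminus Q_{j+1})\le2^j|Q_j|$. Write $D_e$ for the scale of a spoke $e$. Summing (9) along the chain of the $Q_j$ gives
$$\phi(\emptyset)-\phi(P(Q))\le6W\sqrt{\ln M}\sum_j2^{j/2}|Q_j|\le\frac{6W\sqrt{\ln M}}{1-2^{-1/2}}\sum_{e\in Q}\sqrt{D_e}<w(Q).$$
By (3), every set with the spokes $Q$ has weight above $\phi(\emptyset)$. ∎

The second run is therefore needed with probability at most $M^{-2}+n^{-2}\le2n^{-2}$. Its time bound exceeds that of the first run by a factor of only $\tilde O(n^{1/4})$.

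**Theorem 3.** *In the setting of Theorem 2, let the absolute values of the weights be fixed and let their signs be independent and uniform. Then the expected running time is*
$$\tilde O\big(2^{g+k}\,W\,n^{\omega/2+1/4}\big).$$
*For fixed $g$, $k$ and $W$, this is $O(n^{1.44})$.*

## 6 Algorithmic variants

**Arbitrary $s$-$t$ cuts.** The case $g=0$, $k=1$ removes the common-face condition of [4, Corollary 2] for small integer weights.

**Corollary 1.** *Let $s,t$ be any two distinct nodes of a connected planar graph with integer weights bounded by $W$. A minimum or maximum $s$-$t$ cut can be found with error probability at most $1/n$ in time $\tilde O(Wn^{(\omega+1)/2})$. For independent uniform signs, the expected time is $\tilde O(Wn^{\omega/2+1/4})$.*

**Adaptive prices.** The prices can also be fitted to the instance. For $P\subseteq E(H)$, let $o(P)$ be the number of nodes of odd degree in $P$. Put
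$$\rho=\max_P\ \frac{\phi(\emptyset)-\phi(P)}{\max(1,o(P))}.$$
In spin glass terms, the numerator is half the decrease in ground state energy when the couplings on $P$ are reversed. So $\rho$ measures the energy per defect, and the effect of changing the boundary conditions.

**Corollary 2.** *For every instance as in Section 2, an optimum feasible cut can be found in time $\tilde O(2^{g+k}(W+\rho)\,n^{\omega/2})$ with probability at least $1-1/n$. The value $\rho$ need not be known.*

*Proof.* Run the two passes with the constant prices $p=W,2W,4W,\dots$ until the result has no spoke. In Lemma 1 we have $o(P(Q))\le|Q|$. So for nonempty $Q$, inequality (3) gives
$$w(F^+)\ge\phi(\emptyset)+(p-\rho)|Q|.$$
A correct run with $p>\rho$ therefore ends the search. Since $\rho\le W|E|$, only $O(\log N)$ runs are needed. Enlarging the field by this factor makes all of them correct with probability at least $1-1/n$. The time bound follows from (8) and Lemma 6 with $\theta=0$. ∎

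Numerical work suggests that domain wall energies of the two-dimensional $\pm J$ model do not grow with the system size [22]. If $\rho=n^{o(1)}$ holds for this model, then Corollary 2 gives the time $n^{\omega/2+o(1)}$. We do not prove such a bound on $\rho$.

## 7 Conclusion

For bounded integer weights, MAX-CUT on a fixed surface with a fixed number of prescribed pairs can be solved by a Monte Carlo algorithm in time $O(n^{1.69})$. For independent uniform signs, the expected time drops to $O(n^{1.44})$. The savings come from keeping only as many terms of each series as the diameter of the current subgraph requires. It remains to be seen whether the worst-case exponent $3/2$ can be reached without further progress on matrix multiplication, and how the method performs on the lattices used in practice.

## References

1. Hadlock, F.: Finding a maximum cut of a planar graph in polynomial time. SIAM J. Comput. **4** (1975) 221–225
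2. Barahona, F.: On the computational complexity of Ising spin glass models. J. Phys. A **15** (1982) 3241–3253
3. Shih, W.K., Wu, S., Kuo, Y.S.: Unifying maximum cut and minimum cut of a planar graph. IEEE Trans. Comput. **39** (1990) 694–697
4. Liers, F., Pardella, G.: A simple max-cut algorithm for planar graphs. Technical report, Universität zu Köln
5. Thomas, C.K., Middleton, A.A.: Matching Kasteleyn cities for spin glass ground states. Phys. Rev. B **76** (2007) 220406
6. Glass, M., Feder, M.: Maximum cut algorithms and upper bounds for planar and toroidal graphs. arXiv:2606.28478 (2026)
7. Barahona, F.: Balancing signed toroidal graphs in polynomial time. Preprint, Universidad de Chile (1983)
8. Galluccio, A., Loebl, M., Vondrák, J.: Optimization via enumeration: a new algorithm for the max cut problem. Math. Program. **90** (2001) 273–290
9. Geelen, J., Kapadia, R.: Computing girth and cogirth in perturbed graphic matroids. Combinatorica **38** (2018) 167–191
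10. Lipton, R.J., Rose, D.J., Tarjan, R.E.: Generalized nested dissection. SIAM J. Numer. Anal. **16** (1979) 346–358
11. Valiant, L.G.: Quantum circuits that can be simulated classically in polynomial time. SIAM J. Comput. **31** (2002) 1229–1254
12. Thomas, C.K., Middleton, A.A.: Exact algorithm for sampling the two-dimensional Ising spin glass. Phys. Rev. E **80** (2009) 046708
13. Mucha, M., Sankowski, P.: Maximum matchings via Gaussian elimination. In: FOCS (2004) 248–255
14. Harvey, N.J.A.: Algebraic algorithms for matching and matroid problems. SIAM J. Comput. **39** (2009) 679–702
15. Awerbuch, B.: Complexity of network synchronization. J. ACM **32** (1985) 804–823
16. Wehr, J., Aizenman, M.: Fluctuations of extensive functions of quenched random couplings. J. Stat. Phys. **60** (1990) 287–306
17. Contucci, P., Giardinà, C., Giberti, C.: Interaction-flip identities in spin glasses. J. Stat. Phys. **135** (2009) 1181–1203
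18. Alman, J., Duan, R., Vassilevska Williams, V., Xu, Y., Xu, Z., Zhou, R.: More asymmetry yields faster matrix multiplication. In: SODA (2025)
19. Gilbert, J.R., Hutchinson, J.P., Tarjan, R.E.: A separator theorem for graphs of bounded genus. J. Algorithms **5** (1984) 391–407
20. Eppstein, D.: Dynamic generators of topologically embedded graphs. In: SODA (2003) 599–608
21. McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics, Cambridge University Press (1989) 148–188
22. Hartmann, A.K., Young, A.P.: Lower critical dimension of Ising spin glasses. Phys. Rev. B **64** (2001) 180404
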